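# When Does a Rank-Based Reward Determine the Behavior of a Field of Agents? A Sharp Condition on Quadratic Effort Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a field of agents who control the drift of a Brownian state at a running cost $c(t)a^2$ and are paid according to their terminal rank. For a homogeneous population whose cost $c$ and volatility $\sigma$ are positive $C^1$ functions of time, we prove that every bounded decreasing bonus has a unique mean-field equilibrium if and only if $c\sigma^2$ is non-increasing. Sufficiency requires no convexity or continuity of the bonus, and it also holds when finitely many different sub-populations compete in one ranking. Conversely, if $c\sigma^2$ increases anywhere, however slightly, some smooth and strictly decreasing bonus has at least three equilibria. With large enough bonuses, the mean outcomes of two of these equilibria are arbitrarily far apart. As an application to energy savings, we show that under the monotonicity condition a Principal can approach her first-best profit on a heterogeneous population, using a pooled ranking with a unique equilibrium.

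## 1 Introduction

### 1.1 Motivation and contributions

Alasseur, Bayraktar, Dumitrescu and Jacquet [1] propose that an energy retailer pay its customers according to the rank of their consumption. The design of such a contract presupposes that each reward leads to one equilibrium. Otherwise the retailer cannot predict the savings she is paying for.

When the cost of effort is constant, uniqueness follows from an explicit formula [1, 8]. Over a contract of several years, however, this cost changes: consumers discount the future, acquire habits, tire, and live through seasons. For time-dependent costs, [1, Section 5] gives the existence of an equilibrium and observes that the explicit formulas are lost. Uniqueness is left open.

We determine when it holds. Our contributions are the following.

- If $c\sigma^2$ is *non-increasing in time* for each sub-population, the equilibrium is unique for every bounded bonus that is non-increasing in consumption and rank (Theorem 2.4). Finitely many sub-populations, with different costs, volatilities and bonuses, may be ranked together.
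- The condition is *necessary* for a homogeneous population with $C^1$ coefficients (Theorem 2.5). Whenever it fails, some smooth, purely rank-based bonus has at least three equilibria. The bonus can be chosen so that two of them have almost disjoint consumption distributions. The constant-cost model thus lies on the boundary of the class of well-posed models: the cost $c(t)=1+\varepsilon t$ is outside this class for every $\varepsilon>0$.
- Under the monotonicity condition, we compute the value of the Principal's problem for a heterogeneous population ranked in a single pool, with one baseline per sub-population (Theorem 2.7). It equals the first-best value.

The main difficulty is necessity, because an arbitrarily small rise of the cost must produce a large effect. We show that the agents who give up on a large prize play a new ranking game for the smaller prizes, with a modified cost profile. Repeating this operation amplifies the rise until uniqueness breaks.

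### 1.2 Related literature

Rank-order contracts go back to Lazear and Rosen [16], and mean-field games to [12, 15]. Bayraktar and Zhang [7] study the terminal ranking game with constant coefficients. They prove uniqueness under the Lasry–Lions condition, which they verify for a class of rewards that are convex in the rank. In [8] they solve the homogeneous game explicitly for purely rank-based rewards, and [1] adds a linear price. Both explicit solutions use the fact that a constant quadratic cost is a relative entropy.

Related models rank completion times [6], involve optimal switching [17], or prescribe the terminal distribution [2]. General uniqueness conditions and examples of non-uniqueness in mean-field games can be found in [5, 10]. We know of no earlier characterization of the effort costs for which all decreasing rewards have a unique equilibrium.

Two ingredients come from other fields. First, the Hamilton–Jacobi–Bellman equation of our agent has the form of the Parisi equation of spin glasses. Its control representation and the associated change of measure are used by Auffinger and Chen [4]; see also Jagannath and Tobasco [13]. Proposition 2.3 is a version of these facts for bounded measurable data. Our condition on $c\sigma^2$ corresponds to the monotonicity of the Parisi order parameter. Second, deducing uniqueness from gross substitutability is a classical idea of general equilibrium theory [3].

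Section 2 presents the model and the main results. Section 3 constructs multiple equilibria, and Section 4 returns to energy savings. *The longer proofs are in the Appendix.*

## 2 Model

### 2.1 Notation and assumptions

For a distribution $\mu$ on $\mathbb R$, we write $F_\mu$, $q_\mu$ and $m_\mu$ for its c.d.f., quantile function and mean.

**Consumers.** There are $K$ sub-populations, with weights $\rho_k>0$ summing to one. The forecast of the cumulated consumption of an agent of type $k$ follows
$$dX_k(t)=a(t)\,dt+\sigma_k(t)\,dW(t),\qquad X_k(0)=x_k^{\rm nom},$$
and the effort $a$ costs $\int_0^Tc_k(t)a(t)^2dt$. As in [8], we use the weak formulation. The agent chooses a law on path space, absolutely continuous with respect to the law without effort, whose drift satisfies $\mathbb E\int_0^T a^2dt<\infty$.

**Assumption 2.1.** The functions $c_k,\sigma_k$ are measurable and lie between two positive constants. The function
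$$\lambda_k=\frac1{2c_k\sigma_k^2}$$
is right-continuous and has bounded variation.

**Retailer.** If $X_k(T)\sim\mu_k$, an agent who consumes $x$ has rank $F_\mu(x)$, where $\mu=\sum_k\rho_k\mu_k$. The separate rankings of [1] amount to several independent games with $K=1$.

**Assumption 2.2.** The reward of type $k$ is $R_k(x,r)=B_k(x,r)-px$. Here $p\ge0$, and the bonus $B_k$ is bounded and non-increasing in both arguments.

### 2.2 Mean-field game between agents

**Utility function.** Given $\mu$, an agent of type $k$ obtains
$$V_k=\sup_a\ \mathbb E\Big[R_k\big(X_k(T),F_\mu(X_k(T))\big)-\int_0^Tc_k(t)a(t)^2dt\Big].$$
The family $(\mu_k)$ is an *equilibrium* if each $\mu_k$ is the optimal terminal law in this problem.

The price can be removed. Set
$$\Gamma_k=\int_0^T\frac{dt}{2c_k(t)},\qquad x_k^{\rm pi}=x_k^{\rm nom}-p\Gamma_k .$$
Writing $a=\tilde a-p/(2c_k)$ gives $-pa-c_ka^2=p^2/(4c_k)-c_k\tilde a^2$. Up to an additive constant in the utility, the game is therefore the one with $p=0$ and initial states $x_k^{\rm pi}$. We use this reduction when studying equilibria.

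**Best response.** We fix a type and omit $k$. For a bounded measurable terminal payment $g$, let $v(g)$ be the value of the agent. Let $\mathbb P$ be the law under which $X=x^{\rm pi}+\int\sigma\,dW$, and let $\varphi$ be the Gaussian density of $X(T)$ under $\mathbb P$. A backward equation with bounded terminal value and quadratic generator has a solution with $Y$ bounded [14]. We apply this to
$$Y_t=g(X(T))+\frac12\int_t^T\lambda Z^2ds-\int_t^TZ\,dW .$$

**Proposition 2.3 (Characterization of the best response).** *Under Assumption 2.1, the best response to $g$ is unique, $v(g)=Y_0$, and the optimal law $\mathbb Q$ satisfies*
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\lambda(T)g(X(T))-\lambda(0)Y_0-\int_{(0,T]}Y_t\,d\lambda(t)\Big).\tag{2.1}$$
*Its terminal density $f_g$ has the following properties.*

*(i) $C^{-1}\varphi\le f_g\le C\varphi$, where $C$ depends only on $\lambda$ and $\|g\|_\infty$. If $g_n\to g$ boundedly and a.e., then $f_{g_n}\to f_g$ in $L^1$.*

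*(ii) If $g\ge \bar g$, then $v(g)\ge v(\bar g)$, with equality only if $g=\bar g$ a.e.*

*(iii) If $g\ge \bar g$ and $\lambda$ is non-decreasing, then a.e.*
$$f_g\le f_{\bar g}\,\exp\big(\lambda(T)(g-\bar g)-\lambda(0)(v(g)-v(\bar g))\big).\tag{2.2}$$

Inequality (2.2) says that outcomes are gross substitutes: raising the payment on a set makes every outcome outside that set less likely.

**Main results.**

**Theorem 2.4 (Uniqueness).** *Under Assumptions 2.1 and 2.2, an equilibrium exists. If $c_k\sigma_k^2$ is non-increasing for every $k$, it is unique.*

**Theorem 2.5 (Multiplicity).** *Let $K=1$, and let $c,\sigma$ be positive and $C^1$ on $[0,T]$. Suppose that $(c\sigma^2)'$ is positive at some point. For every $D>0$ and $\varepsilon\in(0,\frac12)$, there is a strictly decreasing $B\in C^\infty([0,1])$ such that the reward $B(r)-px$ has at least three equilibria. Two of them, $\mu$ and $\bar\mu$, satisfy*
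$$m_{\bar\mu}-m_\mu>D,\qquad q_{\bar\mu}(\varepsilon)-q_\mu(1-\varepsilon)>D.\tag{2.3}$$
*The same conclusions hold for a non-increasing bonus with finitely many values.*

**Corollary 2.6.** *For $K=1$ and positive $C^1$ coefficients, the following are equivalent:*

1. *$c\sigma^2$ is non-increasing;*
2. *every reward satisfying Assumption 2.2 has a unique equilibrium;*
3. *every reward $B(r)-px$, with $B$ smooth and strictly decreasing on $[0,1]$, has a unique equilibrium.*

### 2.3 The Principal's problem

Assume that $x_k^{\rm nom}>0$. A contract consists of baselines $\bar x_k$ and a bounded non-increasing unitary bonus $\beta$, common to all types. All agents are ranked together according to the score
$$\frac{X_k(T)-\bar x_k}{x_k^{\rm nom}},$$
and an agent of type $k$ with rank $r$ receives $x_k^{\rm nom}\beta(r)-pX_k(T)$. This keeps the common unitary bonus of [1] but replaces the separate rankings by a single one. Written in terms of scores, it is a game of Section 2.2 with $\lambda_k$ multiplied by $x_k^{\rm nom}$.

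Let $m$ be the overall mean consumption and $\kappa$ the selling cost. The retailer earns $pm-\kappa(m)$ minus the mean bonus. She must ensure $V_k\ge\underline V_k$ for given reservation utilities $\underline V_k$. We write $x^{\rm nom},x^{\rm pi},\Gamma,\underline V$ for the averages with weights $\rho_k$.

**Theorem 2.7 (Value of the Principal).** *Let Assumption 2.1 hold, with every $c_k\sigma_k^2$ non-increasing. Let $\kappa$ be convex and differentiable, with $\kappa'(x^{\rm pi})>p$. Then every contract has a unique equilibrium, and the supremum of the profit over feasible contracts is*
$$\pi^*=-\kappa(m^*)-\frac{(x^{\rm nom}-m^*)^2}{2\Gamma}-\underline V,\qquad\text{where}\quad m^*=x^{\rm nom}-\Gamma\kappa'(m^*).$$
*No combination of efforts and transfers meeting the reservation utilities yields more.*

## 3 Construction of multiple equilibria

This section proves Theorem 2.5. We remove the price, take the savings $x^{\rm pi}-X$ as the state, and use $\int_0^t\sigma^2ds$ as the clock. Keeping the same letters, the state now starts at $0$ and has unit volatility. The running cost is $a^2/(2\lambda)$, and rewards are *non-decreasing* in the rank. The hypothesis is that $\lambda\in C^1$ and $\lambda'<0$ somewhere.

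A *profile* is a positive, continuous, piecewise $C^1$ function $\lambda$ on a compact interval ending at $T$. In definitions and general statements we translate the interval so that it starts at $0$. Set
$$z(t)=\Big(\int_t^T\lambda\Big)^{-1},\qquad h=\sqrt z,\qquad\tau(t)=\int_0^tz^2 .$$
Then $z'=\lambda z^2$, and $h$ is increasing and integrable on $[0,T)$.

### 3.1 Large staircase rewards

Fix levels $0=b_0<\dots<b_n$. For thresholds $\theta\in\Theta_n=\{\theta_1<\dots<\theta_n\}$, let $g_\theta=b_i$ on $[\theta_i,\theta_{i+1})$, where $\theta_0=-\infty$ and $\theta_{n+1}=+\infty$. The value function without noise is
$$U_\theta(t,x)=\max_{0\le i\le n}\Big\{b_i-\tfrac12z(t)(\theta_i-x)_+^2\Big\}\in[0,b_n].$$
It is $\sqrt{2b_n}\,h(t)$-Lipschitz in $x$ and in $\theta$. For $\gamma\in H^1(0,T)$ with $\gamma_0=0$, define
$$J_\theta(\gamma)=\lambda(0)U_\theta(0,0)+\int_0^T\Big(\tfrac12\dot\gamma_t^2+\lambda'(t)U_\theta(t,\gamma_t)\Big)dt,$$
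$$I_i(\theta)=\min\{J_\theta(\gamma):\theta_i\le\gamma_T\le\theta_{i+1}\}-\lambda(T)b_i .$$

We will often use the identity
$$\lambda(s)U_\theta(s,\gamma_s)+\int_s^T\Big(\tfrac12\dot\gamma^2+\lambda'U_\theta\Big)dt=\frac12\int_s^T\nu^2dt+\lambda(T)g_\theta(\gamma_T),\tag{3.1}$$
where $\nu=\lambda\,\partial_xU_\theta-\dot\gamma$, and $\partial_xU_\theta$ is the derivative of a branch attaining the maximum. To check it, note that each branch solves $\partial_tU+\frac\lambda2(\partial_xU)^2=0$. Hence $\frac12\nu^2=\frac12\dot\gamma^2-\lambda\frac d{dt}U_\theta(t,\gamma_t)$ a.e. Integrate by parts, and observe that $U_\theta(t,\gamma_t)\to g_\theta(\gamma_T)$ because $|\gamma_T-\gamma_t|^2=o(T-t)$.

We will work with thresholds for which the agent initially aims at the top prize:
$$\Theta_n^+=\big\{\theta\in\Theta_n:\ \theta_n>0,\ \ b_n-\tfrac12z(0)\theta_n^2>b_{n-1}\big\}.$$

**Lemma 3.1.** *Let $\mu_\theta^L$ be the optimal terminal law for the payment $L^2g_\theta(\cdot/L)$. As $L\to\infty$:*

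*(i) $-L^{-2}\ln\mu^L_\theta([L\theta_i,L\theta_{i+1}))\to I_i(\theta)$, locally uniformly on $\Theta_n$.*

*(ii) On $\Theta_n^+$ we have $I_n=0$, and $\int(x/L-\theta_n)^2\mu^L_\theta(dx)\to0$ locally uniformly.*

Two threshold vectors that put the same mass on each level give two equilibria for the same bonus. We therefore look for a failure of injectivity of $I=(I_0,\dots,I_{n-1})$ that is stable under perturbation.

**Definition 3.2.** A profile is *folded* if there are levels $b$, a vector $v\in\mathbb R^n$, and open sets $O_1,O_2$ with compact closures in $\Theta_n^+$, such that:

- $\sup_{O_1}\theta_n<\inf_{O_2}\theta_n$;
- the Brouwer degrees $\deg(I,O_1,v)$ and $\deg(I,O_2,v)$ are defined, and equal $1$ and $-1$ in some order.

**Proposition 3.3.** *If $\lambda$ is folded, the conclusions of Theorem 2.5 hold.*

### 3.2 The agents who give up

Consider a single prize $\frac12$ with threshold $\bar\theta=y/z(0)$, where $0<y<h(0)$. Write $\bar J$ for its action and
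$$U^+(t,x)=\tfrac12-\tfrac12z(t)(\bar\theta-x)_+^2 .$$
An agent gives up when $U^+$ reaches zero. The least action of a path that gives up at time $t$ is bounded below by
$$C_y(t)=\frac{(h(t)-y)^2}{2\tau(t)} .$$
Let $S(y)$ be the set of minimizers of $C_y$ on $(0,T)$, and let $C^*$ be the minimum. Define
$$\omega=\frac{z^2}\tau-\lambda z,\qquad\Delta=\frac{2\lambda'}\lambda,\qquad\mathsf y=h-\frac{\lambda\tau}h=\frac{\omega\tau}{h^3}.$$
Differentiation gives
$$\omega'=-\omega^2-\lambda'z,\qquad\mathsf y'=-\frac{\lambda\tau}{2h}(\omega+\Delta),\qquad C_y'=\frac{(h-y)z^2}{2\tau^2}\,(y-\mathsf y).\tag{3.2}$$
Moreover, $\omega(t)\sim1/t$ as $t\downarrow0$, and $\mathsf y(0)=h(0)$.

**Lemma 3.4.** *The set $S(y)$ is nonempty and compact in $(0,T)$. The minimum of $\bar J$ over $\{\gamma_T\le\bar\theta\}$ is $C^*$. The minimizers are the paths $\gamma^t$, $t\in S(y)$, given by*
$$z(s)(\bar\theta-\gamma^t_s)=y+(h(t)-y)\frac{\tau(s)}{\tau(t)}\quad(s\le t),\qquad\gamma^t_s=\bar\theta-\frac1{h(t)}\quad(s\ge t).$$

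Call $t\in(0,T)$ *regular* if $\omega>0$ and $\omega+\Delta>0$ on $(0,t]$, for both one-sided values of $\Delta$. In that case $\mathsf y$ is positive and strictly decreasing on $(0,t+\delta]$ for some $\delta>0$. By (3.2), $t$ is the only minimizer of $C_{\mathsf y(t)}$ on that interval.

Let $t_1$ be regular, put $y=\mathsf y(t_1)$, and suppose that $t_1\in S(y)$. The set $S'=S(y)\setminus\{t_1\}$ is then a compact, possibly empty, subset of $(t_1,T)$. We insert a small staircase near the endpoint $x_1=\bar\theta-1/h(t_1)$ of $\gamma^{t_1}$.

Given levels $b$, a vector $d\in\Theta_n$, a number $e\in\mathbb R$ and a small $\eta>0$, consider the staircase with
$$\text{levels }\big(0,\eta^2b_1,\dots,\eta^2b_n,\tfrac12\big),\qquad\text{thresholds }\big(x_1+\eta d_1,\dots,x_1+\eta d_n,\ \bar\theta+\eta^2e\big).\tag{3.3}$$
Denote its rates by $I_i^\eta(d,e)$. Let $U_d$ be the value function of the staircase $(b,d)$, and put $\Omega(x)=\frac12\big(\omega(t_1)+\Delta(t_1\pm)\big)x^2$ for $\pm x\ge0$. Define
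$$\psi_i(d)=\min_{\substack{\xi\in H^1(t_1,T)\\ d_i\le\xi_T\le d_{i+1}}}\Big\{\Omega(\xi_{t_1})+\int_{t_1}^T\Big(\tfrac12\dot\xi^2+\lambda'U_d(t,\xi_t)\Big)dt\Big\}-\lambda(T)b_i,$$
$$A(t)=z(0)\sqrt{2C^*/\tau(t)},\qquad\chi(e)=\min_{t\in S'}\{-A(t)e-\lambda(t)b_n\},$$
with $\chi=+\infty$ when $S'$ is empty.

**Lemma 3.5 (Two-scale expansion).** *As $\eta\to0$, $\eta^{-2}(I_i^\eta-C^*)\to G_i$ locally uniformly on $\Theta_n\times\mathbb R$, where*
$$G_i(d,e)=\psi_i(d)-A(t_1)e\quad(i<n),\qquad G_n(d,e)=\min\{\psi_n(d)-A(t_1)e,\ \chi(e)\}.$$

The expansion has two consequences. The first is that competition between two times of giving up produces a fold.

**Proposition 3.6.** *If $t$ is regular and $S(\mathsf y(t))\ne\{t\}$, then $\lambda$ is folded.*

For the second, let $\ell>0$. Denote by $\lambda^{s,\ell}$ the profile on $[s-1/\ell,T]$ that equals the constant $\lambda(s)$ before $s$ and equals $\lambda$ after $s$.

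**Proposition 3.7 (Restart).** *Let $t$ be regular, with $\lambda$ of class $C^1$ near $t$. If $\lambda^{t,\,\omega(t)+\Delta(t)}$ is folded, then so is $\lambda$.*

### 3.3 Amplification

By (3.2), the function $\omega$ of the profile $\lambda^{s,\ell}$ is the reciprocal of the elapsed time up to $s$. In particular it equals $\ell$ at $s$, and afterwards it solves the same Riccati equation as for $\lambda$. A restart therefore adds $\Delta(t)$ to $\omega$. Since restarts can be made in quick succession, an arbitrarily small negative value of $\Delta$ can be used as many times as needed.

**Proposition 3.8.** *A $C^1$ profile with $\lambda'<0$ somewhere is folded.*

*Proof.* **Step 1: if $\ell+\Delta(s)<0$, then $\lambda^{s,\ell}$ is folded.** For this profile, all times before $s$ are regular, $\mathsf y(s)>0$, and $\mathsf y$ is strictly increasing just after $s$. By (3.2), $C_{\mathsf y(s)}(t')<C_{\mathsf y(s)}(s)$ for some $t'>s$. By continuity, $t\notin S(\mathsf y(t))$ for $t$ slightly smaller than $s$. Proposition 3.6 applies.

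Call $(s,\ell)$ *reachable* if $\lambda^{s,\ell}$ is obtained from $\lambda$ by finitely many restarts. We regard $\lambda$ itself as the pair $(0,\infty)$. By Proposition 3.7 and Step 1, it suffices to reach a pair with $\ell+\Delta(s)<0$.

**Step 2: repeated restarts.** Let $t>s$ be regular for a reachable profile $\lambda^{s,\ell}$, with associated function $\omega$. Let $N\ge1$ be an integer such that $\omega(t)+N\Delta(t)>0$. Then there are reachable pairs arbitrarily close to $(t,\omega(t)+N\Delta(t))$.

Indeed, the numbers $\omega(t)+i\Delta(t)$, $0\le i\le N$, are all positive. By continuity of $\Delta$ and of the Riccati flow, we may restart at any times $t=t_1<\dots<t_N$ close enough to $t$.

**Step 3: reaching the region where $\lambda$ decreases.** Let $t^*=\inf\{t:\lambda'(t)<0\}<T$. If $t^*>0$, we claim that some reachable profile has $s<t^*$ and $\omega>0$ on $(s,t^*]$.

Put $M=1+\max_{[0,t^*]}|\lambda'z|$. On $[0,t^*]$, a solution of the Riccati equation that starts from a value at least $1$ needs a time at least $1/M$ to vanish. Suppose that the current $\omega$ first vanishes at $\bar t\le t^*$. Then $\lambda'$ is not identically zero on any left neighborhood of $\bar t$, because a positive solution of $\omega'=-\omega^2$ cannot reach zero.

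We can therefore choose $t<\bar t$, with $t>\max\{s,\bar t-\frac1{2M}\}$, such that $\Delta(t)>0$. This time is regular, since $\Delta\ge0$ before $t^*$. By Step 2 we reach a pair $(s',\ell')$ with $t\le s'<\bar t$ and $\ell'\ge1$. The new $\omega$ either has no zero up to $t^*$, or its first zero is at least $\bar t+\frac1{2M}$. Finitely many rounds prove the claim.

**Step 4: conclusion.** Take the profile of Step 3, or $\lambda$ itself if $t^*=0$. The ratio $-\Delta/\omega$ is continuous just to the right of $t^*$. It tends to $0$ at $t^*$, because $\Delta(t^*)=0$ when $t^*>0$ and $\omega\to\infty$ when $t^*=0$. It also takes positive values arbitrarily close to $t^*$.

By the intermediate value theorem, there are a regular time $t>t^*$ and an integer $N\ge1$ with
$$\Delta(t)<0,\qquad\omega(t)=\big(N+\tfrac12\big)|\Delta(t)|.$$
Step 2 gives reachable pairs arbitrarily close to $(t,\frac12|\Delta(t)|)$. Those close enough satisfy $\ell+\Delta(s)<0$. ∎

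Propositions 3.3 and 3.8 prove Theorem 2.5.

## 4 Application to Energy Savings

In this section the volatility is constant.

**Growing awareness and discounting.** The example of [1, Section 5] uses $c(t)=24-1.5t$ over three years. By Theorem 2.4, every bounded decreasing bonus has a unique equilibrium for this cost. The same holds for a discounted cost $ce^{-\delta t}$ with $\delta\ge0$, even when sub-populations with different discount rates are ranked together.

**Fatigue and seasons.** Theorem 2.5 applies to $c(t)=24+\varepsilon t$ and to $c(t)=24+\varepsilon\cos(2\pi t)$, for every small $\varepsilon>0$. For these costs, the retailer's problem over all decreasing bonuses requires either a rule for selecting an equilibrium or a restriction on the bonus.

The bonuses of Section 3 are large, and they distinguish very small groups of ranks. The gap (2.3) is large in absolute terms but may be small relative to the total savings. We do not claim that the calibrated contracts of [1] have several equilibria.

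## 5 Conclusion

For a homogeneous population with quadratic costs and $C^1$ coefficients, all bounded decreasing bonuses determine the equilibrium exactly when $c\sigma^2$ never rises. Under this condition uniqueness extends to pooled heterogeneous populations, and a pooled ranking approaches the first best. Two questions remain open: necessity for profiles that are not $C^1$, and the smallest bonus that produces multiplicity for a given profile.

## Appendix A. Proofs

### Proof of Proposition 2.3

Under an admissible law, $W$ has drift $u=a/\sigma$, and the running cost is $u^2/(2\lambda)$. Localize the stochastic integral in the equation of $Y$, and pass to the limit by bounded and monotone convergence. This gives
$$\mathbb E\Big[g(X(T))-\int_t^T\frac{u^2}{2\lambda}ds\,\Big|\,\mathcal F_t\Big]=Y_t-\mathbb E\Big[\int_t^T\frac{(u-\lambda Z)^2}{2\lambda}ds\,\Big|\,\mathcal F_t\Big].\tag{A.1}$$

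The stochastic exponential of $\int\lambda Z\,dW$ equals $\exp\int\lambda\,dY$. By integration by parts it is bounded, and its terminal value is (2.1). It therefore defines a law $\mathbb Q$ with $u=\lambda Z$. This law is admissible, since its expected cost up to any localizing time is at most $2\|Y\|_\infty$. By (A.1) it is the unique optimum, $Y_t$ is the conditional value, and $\inf g\le Y\le\sup g$.

Let $\bar Y$ and $\bar{\mathbb Q}$ correspond to another payment $\bar g$. Applying (A.1) under $\bar{\mathbb Q}$ gives
$$Y_t-\bar Y_t\ge\mathbb E^{\bar{\mathbb Q}}\big[(g-\bar g)(X(T))\mid\mathcal F_t\big].$$
This proves (ii), and together with (2.1) it proves (iii). The density bounds in (i) follow from (2.1). Exchanging the two payments then gives $|Y_t-\bar Y_t|\le C\,\mathbb E^{\mathbb P}[\,|g-\bar g|(X(T))\mid\mathcal F_t]$, which yields the continuity in (i). ∎

### Proof of Theorem 2.4

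*Existence.* Let $\mathcal K$ be the set of c.d.f.s whose density lies between $C^{-1}\sum_k\rho_k\varphi_k$ and $C\sum_k\rho_k\varphi_k$. It is convex and compact for the uniform norm. For $C$ large, the pooled best-response map sends $\mathcal K$ to itself.

Let $F_n\to F$ in $\mathcal K$. Since $F$ is strictly increasing, for each $x$ and $\delta>0$ we eventually have $F(x-\delta)\le F_n(x)\le F(x+\delta)$. Hence $B_k(x,F_n(x))\to B_k(x,F(x))$ at every continuity point of the monotone function $B_k(\cdot,F(\cdot))$. The best-response map is continuous by Proposition 2.3(i), and Schauder's theorem applies.

*Uniqueness.* Consider two equilibria $(\mu_k)$ and $(\bar\mu_k)$, with pooled c.d.f.s $F$ and $\bar F$. Best responses are unique, so it suffices to prove $F=\bar F$. Suppose, after exchanging the equilibria if necessary, that $E=\{F<\bar F\}$ is nonempty. The two c.d.f.s agree at the endpoints, finite or infinite, of each component of $E$. Hence
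$$\sum_k\rho_k\big(\mu_k(E)+\bar\mu_k(E^c)\big)=1.\tag{A.2}$$

Put $g_k=B_k(\cdot,F)$, $\bar g_k=B_k(\cdot,\bar F)$ and $\hat g_k=\max(g_k,\bar g_k)$, with values $v_k,\bar v_k,\hat v_k$. Then $\hat g_k=g_k$ on $E$ and $\hat g_k=\bar g_k$ on $E^c$. Integrating (2.2) over these two sets gives
$$1\le e^{-\lambda_k(0)(\hat v_k-v_k)}\mu_k(E)+e^{-\lambda_k(0)(\hat v_k-\bar v_k)}\bar\mu_k(E^c).$$
Both exponentials are at most one, and $\mu_k(E)>0$. Comparing with (A.2), we get for every $k$
$$\hat v_k=v_k,\qquad(v_k-\bar v_k)\,\bar\mu_k(E^c)=0 .$$

By Proposition 2.3(ii), $g_k\ge\bar g_k$ a.e., and $\mu_k=\bar\mu_k$ whenever $v_k=\bar v_k$. Since $F\neq\bar F$, some type has $v_k>\bar v_k$. Thus $E^c$ is Lebesgue-null, and $F\le\bar F$ everywhere.

As $x\to+\infty$, both $g_k(x)$ and $\bar g_k(x)$ tend to $\inf\{B_k(x',r):x'\in\mathbb R,\ r<1\}$. By (2.2), each type with $v_k>\bar v_k$ satisfies $f_{g_k}<f_{\bar g_k}$ a.e. on a right half-line. The other types have equal densities. Therefore $1-F(x)<1-\bar F(x)$ for large $x$, which contradicts $F\le\bar F$. ∎

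### Proof of Theorem 2.7

Uniqueness follows from Theorem 2.4. For any efforts and transfers, the profit equals
$$-\kappa(m)-\sum_k\rho_k\Big(V_k+\mathbb E\int_0^Tc_ka_k^2dt\Big).$$
By the Cauchy–Schwarz inequality, the mean effort cost is at least
$$\sum_k\rho_k\frac{(x_k^{\rm nom}-\mathbb EX_k(T))^2}{2\Gamma_k}\ge\frac{(x^{\rm nom}-m)^2}{2\Gamma}.$$
Maximizing over $m$ bounds the profit by $\pi^*$. Equality holds when $a_k=a_k^*:=-\kappa'(m^*)/(2c_k)$ and $V_k=\underline V_k$.

Let $\alpha=\kappa'(m^*)-p$. If $\alpha\le0$, then $m^*\ge x^{\rm pi}$ and so $\kappa'(m^*)>p$, a contradiction. Thus $\alpha>0$. Choose the baselines so that
$$\alpha\bar x_k-(p+\alpha)x_k^{\rm nom}+\tfrac12(p+\alpha)^2\Gamma_k=\underline V_k .$$
If the unitary bonus for a score $s$ were $-\alpha s$, an effort $a$ would give type $k$ the utility $\underline V_k-\mathcal E_k(a)$, where $\mathcal E_k(a)=\mathbb E\int c_k(a-a_k^*)^2dt$.

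Replace $-\alpha s$ by $g^M(s)=-\alpha\max(-M,\min(s,M))$. Since $|g^M(s)+\alpha s|\le\alpha s^2/M$, the utility changes by at most $C(1+\mathcal E_k(a))/M$. The best responses to $g^M$ therefore have $\mathcal E_k=O(1/M)$ and values $\underline V_k+O(1/M)$.

Let $q^M$ be the quantile function of their pooled scores, which have a positive density. These best responses form an equilibrium for the bounded non-increasing bonus $\beta^M=g^M\circ q^M+C'/M$, and hence they form its only equilibrium. For $C'$ large the contract is feasible. Its profit tends to $\pi^*$ as $M\to\infty$. ∎

### Proof of Lemma 3.1

Let $Y^L$ be the conditional value process. We first show that, for each $t<T$,
$$L^{-2}Y_t^L-U_\theta(t,X_t/L)\to0\quad\text{uniformly in the path and in }\theta.\tag{A.3}$$
Every effort satisfies $\int_t^Ta^2/(2\lambda)\ge\frac12z(t)\big(\int_t^Ta\big)^2$. Its payoff after $t$ is thus at most $L^2U_\theta\big(t,(X_t+W_T-W_t)/L\big)$, where $W$ is the driving Brownian motion. The Lipschitz bound on $U_\theta$ gives the upper estimate.

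For the lower estimate, take a maximizing branch $i$ and the effort $a(s)=\lambda(s)z(t)\big((L\theta_i-X_t)_++\sqrt L\big)$. It earns at least $L^2b_i$ with probability tending to one. Its cost is $\frac12z(t)(L\theta_i-X_t)_+^2+O(L^{3/2})$. This proves (A.3).

Both terms in (A.3) lie in $[0,b_n]$. By (2.1) and dominated convergence, the optimal density on the event $\{\theta_i\le X_T/L<\theta_{i+1}\}$ is
$$\exp\Big\{L^2\Big(\lambda(T)b_i-\lambda(0)U_\theta(0,0)-\int_0^T\lambda'U_\theta(t,X_t/L)\,dt+o(1)\Big)\Big\},$$
with a uniform $o(1)$. The functional in the exponent is bounded, and it is Lipschitz in $\theta$ and in the path $X/L$.

Under $\mathbb P$, Schilder's theorem gives a large deviation principle for $X/L$, with speed $L^2$ and rate $\frac12\int\dot\gamma^2$. We apply Varadhan's upper and lower bounds [9] to the closed and open terminal intervals. The two infima agree, because the endpoint of a path can be moved by adding a small linear function. Slightly enlarging and shrinking the intervals gives the same limit along any sequence $\theta^L\to\theta$. This proves (i).

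Now let $\theta\in\Theta_n^+$. By (3.1), $I_n\ge0$. Along the path $\gamma_t=\theta_n(1-z(0)/z(t))$, the top branch stays above $b_{n-1}$ and $\nu=0$. Hence $I_n=0$.

Under the optimal law, $\mathbb E\int a^2=O(L^2)$. The cost bound above and (A.3) then give
$$\mathbb E\Big[g_\theta(X_T/L)-\tfrac12z(0)(X_T/L)^2\Big]\ge U_\theta(0,0)-o(1).$$
On each compact subset of $\Theta_n^+$ there is $\delta>0$ such that
$$g_\theta(x)-\tfrac12z(0)x^2\le U_\theta(0,0)-\delta(x-\theta_n)^2\quad\text{for all }x.$$
This proves (ii). ∎

### Proof of Proposition 3.3

Let $p_i^L(\theta)$ be the mass of level $i$ under $\mu_\theta^L$. By Lemma 3.1, the continuous map
$$\Psi^L=\big(L^{-2}\ln(p_n^L/p_i^L)\big)_{i<n}$$
converges to $I$ uniformly on $\overline O_1\cup\overline O_2$. For $L$ large, it has the same degrees at $v$ as $I$. By Lemma 3.1(ii), we may also take $L$ so large that any two laws $\mu^L_\theta$ and $\mu^L_{\theta'}$, with $\theta\in\overline O_1$ and $\theta'\in\overline O_2$, are separated as in (2.3). Fix such an $L$.

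Put $v_n=0$, and let $p^*$ be the probability vector proportional to $(e^{-L^2v_i})_{0\le i\le n}$. Set $r_i=\sum_{j<i}p_j^*$, and define the bonus $B^*=L^2b_i$ on $[r_i,r_{i+1})$, with $B^*(1)=L^2b_n$. The map
$$\Lambda(\theta)=\big(F_{\mu_\theta^L}(L\theta_i)-r_i\big)_{1\le i\le n}$$
is the composition of $\Psi^L$ with a diffeomorphism that sends $v$ to $0$. Its degrees at $0$ on $O_1$ and $O_2$ are therefore $1$ and $-1$ in some order. Each zero of $\Lambda$ gives an equilibrium for $B^*$.

To obtain a third equilibrium and a smooth bonus, we use the fixed point index on convex sets, with its normalization, additivity, homotopy and commutativity properties [11]. Take $\mathcal K$ as in the proof of Theorem 2.4, large enough for all payments with values in $[0,L^2b_n]$. For a non-decreasing bonus $B$ with values in this interval, let $\Phi_B:\mathcal K\to\mathcal K$ be the best-response map.

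The map $(B,F)\mapsto\Phi_B(F)$ is continuous when bonuses carry the $L^1$ topology. Indeed, if monotone functions $B_j$ converge to $B$ in $L^1$ and $s_j\to s$, then $B_j(s_j)\to B(s)$ whenever $s\in(0,1)$ is a continuity point of $B$. Proposition 2.3(i) then applies.

We have $\Phi_{B^*}=\Xi\circ\Pi$, where
$$\Pi(F)=\big(F^{-1}(r_i)/L\big)_{1\le i\le n},\qquad\Xi(\theta)=F_{\mu_\theta^L}.$$
By commutativity, the index of $\Phi_{B^*}$ on $\mathcal O_j=\Pi^{-1}(O_j)$ is $\deg(\mathrm{id}-\Pi\circ\Xi,O_j,0)$. Each component of $\mathrm{id}-\Pi\circ\Xi$ has the same sign as the corresponding component of $\Lambda$. A linear homotopy shows that this index equals $\deg(\Lambda,O_j,0)$.

The total index on $\mathcal K$ is $1$, so the index on $\mathcal K\setminus(\overline{\mathcal O}_1\cup\overline{\mathcal O}_2)$ is $1$. Thus $B^*$ has at least three equilibria.

By compactness and homotopy invariance, the three indices are unchanged for $B$ close to $B^*$ in $L^1$. Moreover, the fixed points of $\Phi_B$ in $\mathcal O_j$ are close to those of $\Phi_{B^*}$. Means and quantiles are continuous on $\mathcal K$, so the separation persists. Choose such a $B$ smooth and strictly increasing, and return to the consumption variable. ∎

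### Proof of Lemma 3.4

Clearly $C_y(t)\to\infty$ as $t\downarrow0$. Since $\lambda$ is Lipschitz,
$$z-\lambda(T)\tau=z(0)+\int_0^t(\lambda-\lambda(T))z^2=O(\ln z)\qquad(t\uparrow T).$$
Hence $h=\sqrt{\lambda(T)\tau}+o(1)$. As $y>0$, the function $C_y$ tends to $\lambda(T)/2$ at $T$ and is strictly smaller near $T$. So $S(y)$ is nonempty and compact, and $C^*<\lambda(T)/2$.

If $\gamma_T=\bar\theta$, then (3.1) gives $\bar J(\gamma)\ge\lambda(T)/2>C^*$. Suppose that $\gamma_T<\bar\theta$, and put $w=z(\bar\theta-\gamma)_+$. Then $U^+>0$ exactly when $w<h$. We have $w_0=y<h(0)$ and $w/h\to\infty$ at $T$, so there is a first time $t<T$ with $w_t=h(t)$.

Wherever $w<h$, we have $\dot w=z\nu\,\mathbf 1_{\{\gamma<\bar\theta\}}$ a.e. By (3.1) and the Cauchy–Schwarz inequality,
$$\bar J(\gamma)=\frac12\int_0^T\nu^2\ge C_y(t)\ge C^*.$$
Equality requires that $t\in S(y)$, that $w$ be affine in $\tau$ on $[0,t]$, and that $\nu=0$ afterwards.

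In that case $\{w<h\}$ has no component in $(t,T)$. On such a component $w$ would be constant and equal to $h$ at both ends, whereas $h$ is strictly increasing. Thus the zero branch is active after $t$, the path is constant there, and $\gamma=\gamma^t$.

Conversely, let $t\in S(y)$. Along $\gamma^t$, for $0<s<t$,
$$w_s=y+\sqrt{2C^*}\,\frac{\tau(s)}{\sqrt{\tau(t)}}<y+\sqrt{2C^*\tau(s)}\le h(s),$$
and $w>h$ after $t$. So $\bar J(\gamma^t)=C^*$. ∎

### Proof of Lemma 3.5

For $t\in S(y)$, (3.2) gives $y=\mathsf y(t)$, that is, $(h(t)-y)/\tau(t)=\lambda(t)/h(t)$. Along $\gamma^t$, the function $w=z(\bar\theta-\gamma^t)$ therefore satisfies, on $[0,t]$,
$$\dot w=\frac{\lambda(t)}{h(t)}z^2,\qquad\dot\gamma^t=\lambda w-\frac{\lambda(t)}{h(t)}z,\qquad\ddot\gamma^t=\lambda'w,\qquad\dot\gamma^t_t=0.\tag{A.4}$$
An integration by parts gives
$$\lambda(0)y+\int_0^t\lambda'w=\frac{z(0)\lambda(t)}{h(t)}=A(t).\tag{A.5}$$

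**Step 1: second variation.** For $\xi\in H^1$ with $\xi_0=0$, we claim that
$$\bar J(\gamma^{t_1}+\xi)=C^*+Q(\xi)+o(1)\,\|\xi\|_{H^1}^2\qquad\text{as }\|\xi\|_\infty\to0,\tag{A.6}$$
where, with $\pm$ the sign of $\xi_{t_1}$,
$$Q(\xi)=\frac12\int_0^T\dot\xi^2-\frac12\int_0^{t_1}\lambda'z\xi^2+\frac12\Delta(t_1\pm)\,\xi_{t_1}^2 .$$

Let $H_s=U^+(s,\gamma_s^{t_1})$. It is positive before $t_1$ and negative afterwards. It is $C^1$ near $t_1$, with $\dot H_{t_1}=-\frac12\lambda(t_1)z(t_1)$. For small $\|\xi\|_\infty$, we have $U^+(s,\gamma_s^{t_1}+\xi_s)=H_s+\delta_s$, where $\delta=w\xi-\frac12z\xi^2$. Moreover,
$$(H+\delta)_+-H_+=\delta\,\mathbf 1_{\{s<t_1\}}+(|\delta|-|H|)_+\mathbf 1_{\{H\delta<0\}}\quad\text{a.e.}$$

By (A.4), the terms of $\bar J$ that are linear in $\xi$ cancel. The last term above is supported in $|s-t_1|\le C\|\xi\|_\infty$. On that interval $\delta_s=h(t_1)\xi_{t_1}+o(1)\|\xi\|_{H^1}$, because $|\xi_s-\xi_{t_1}|\le\|\xi\|_{H^1}|s-t_1|^{1/2}$. Its integral against $\lambda'$ is therefore
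$$\lambda'(t_1\pm)\frac{z(t_1)\xi_{t_1}^2}{2|\dot H_{t_1}|}+o(1)\|\xi\|_{H^1}^2=\frac12\Delta(t_1\pm)\xi_{t_1}^2+o(1)\|\xi\|^2_{H^1}.$$
This proves (A.6).

Since $z'=\lambda z^2$,
$$\int_0^{t_1}(\dot\xi^2-\lambda'z\xi^2)=\int_0^{t_1}(\dot\xi+\lambda z\xi)^2-\lambda(t_1)z(t_1)\xi_{t_1}^2 .$$
Also $(z\xi)'=z(\dot\xi+\lambda z\xi)$. For given $\xi_{t_1}$, the minimum of the integral on the right is thus $z(t_1)^2\xi_{t_1}^2/\tau(t_1)$. Minimizing $Q$ over the part of the path before $t_1$ leaves
$$\Omega(\xi_{t_1})+\frac12\int_{t_1}^T\dot\xi^2.\tag{A.7}$$

Because $\omega(t_1)+\Delta(t_1\pm)>0$, the functional $Q$ dominates a positive multiple of $\int_0^{t_1}(\dot\xi+\lambda z\xi)^2+\int_{t_1}^T\dot\xi^2$. By Gronwall's inequality, it dominates a positive multiple of $\|\xi\|_{H^1}^2$.

**Step 2: effect of the small staircase.** Let $J^\eta$ be the action of (3.3). We allow its parameters to depend on $\eta$ and to converge to $(d,e)$; this will give local uniformity. Its value function is
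$$\max\Big\{U^+(s,x-\eta^2e),\ \eta^2U_d\big(s,(x-x_1)/\eta\big)\Big\}.$$
This differs from $(U^+)_+$ by at most $\eta^2(|e|h(s)+b_n)$. Hence $|J^\eta-\bar J|\le C\eta^2$ on all paths.

Suppose that $\gamma^\eta\to\gamma^t$ uniformly, with $t\in S(y)$. At each $s<t$ the first term of the maximum is eventually active, and at each $s>t$ the second is. Dominated convergence and (A.5) give
$$\eta^{-2}(J^\eta-\bar J)(\gamma^\eta)=-A(t)e+\int_t^T\lambda'\,U_d\big(s,(\gamma_s^\eta-x_1)/\eta\big)ds+o(1).\tag{A.8}$$
If $t\in S'$, then $\gamma_T^t>x_1$, and the integral tends to $(\lambda(T)-\lambda(t))b_n$.

**Step 3: upper bound.** Take $\xi$ optimal for $\psi_i(d)$ and extend it to $[0,t_1]$ as in (A.7). If the thresholds vary with $\eta$, add a vanishing linear function to meet the terminal constraint. Applying (A.6) and (A.8) to $\gamma^{t_1}+\eta\xi$ gives the upper bound $\psi_i(d)-A(t_1)e$. For $i=n$, the paths $\gamma^t$ with $t\in S'$ are also admissible, and they give the upper bound $\chi(e)$.

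**Step 4: lower bound.** Let $\gamma^\eta$ be a minimizer for $I_i^\eta$, with $i\le n$. By Steps 2 and 3, $\bar J(\gamma^\eta)\le C^*+C\eta^2$. By Lemma 3.4, every subsequence has a further subsequence that converges, weakly in $H^1$ and uniformly, to some $\gamma^t$ with $t\in S(y)$.

If $t\in S'$, the terminal constraint forces $i=n$. Eventually $\gamma_T^\eta<\bar\theta$, so $\bar J(\gamma^\eta)\ge C^*$. Then (A.8) gives the lower bound $\chi(e)$.

If $t=t_1$, then (A.6) and the coercivity of $Q$ show that $\xi^\eta=(\gamma^\eta-\gamma^{t_1})/\eta$ is bounded in $H^1$. Take a weak and uniform limit $\xi$; it satisfies $d_i\le\xi_T\le d_{i+1}$. Weak lower semicontinuity of $Q$, together with (A.6)–(A.8), gives the lower bound $\psi_i(d)-A(t_1)e$. ∎

**A criterion for folding.** Suppose that $G=(G_0,\dots,G_n)$ has degrees $1$ and $-1$ at one value $v$, on two relatively compact open subsets of $\Theta_n\times\mathbb R$ whose ranges of $e$ are strictly separated. Then $\lambda$ is folded.

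Indeed, for small $\eta$, the affine map (3.3) sends the closures of both sets into $\Theta_{n+1}^+$, with separated top thresholds. By Lemma 3.5 and the stability of the degree, the rate map has the required degrees at $C^*\mathbf 1+\eta^2v$.

### Proof of Proposition 3.6

**Step 1: two minimizing times.** Choose $\delta>0$ such that $t+\delta$ is regular. For $s\in(0,t]$, put
$$\mathcal D(s)=\min_{[t+\delta,T)}C_{\mathsf y(s)}-C_{\mathsf y(s)}(s).$$
The minimum is attained, by the behavior of $C_y$ near $T$, and $\mathcal D$ is continuous. By hypothesis $\mathcal D(t)\le0$.

As $s\downarrow0$, we have $C_{\mathsf y(s)}(s)=\lambda(s)^2\tau(s)/(2z(s))\to0$, while the minimum stays bounded away from zero. So $\mathcal D(t_1)=0$ for some $t_1\le t$. With $y=\mathsf y(t_1)$, we are in the setting of Lemma 3.5, and $S'\neq\emptyset$. We apply that lemma with $n=1$ and $b_1=\frac12$.

**Step 2: the function $\psi_0$.** Since $U_d$ is bounded, $\psi_0(d)\to+\infty$ as $d\to-\infty$. For $d\ge0$ the minimizing paths are uniformly bounded, so $U_d$ vanishes along them when $d$ is large. Thus $\psi_0(d)\ge0$ for large $|d|$.

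We now show that $\psi_0$ takes a negative value. Pick $t_2\in S'$, and use the subscripts $1,2$ for values at $t_1,t_2$. The function $\tau\mapsto(y+\sqrt{2C^*\tau})^2$ is strictly concave. It equals $z_j$ at $\tau_j$, and its slope at $\tau_1$ is $h_1(h_1-y)/\tau_1=\lambda(t_1)$. Hence
$$z_2-z_1<\lambda(t_1)(\tau_2-\tau_1).$$

Set $d_*=1/h_2$ and build a test path with $\xi_{t_1}=0$. Let $w=z(d_*-\xi)$ be affine in $\tau$, going from $z_1/h_2<h_1$ at $t_1$ to $h_2$ at $t_2$. Stop at the first time when $w=h$, and keep $\xi$ constant afterwards. Then $\xi_T<d_*$, and (3.1) gives
$$\psi_0(d_*)\le\frac{(h_2-z_1/h_2)^2}{2(\tau_2-\tau_1)}-\frac{\lambda(t_1)}2\Big(1-\frac{z_1}{z_2}\Big)=\frac{z_2-z_1}{2z_2}\Big(\frac{z_2-z_1}{\tau_2-\tau_1}-\lambda(t_1)\Big)<0 .$$

**Step 3: the function $\psi_1$.** By (3.1), $\psi_1(d)=\min_x\{\Omega(x)+\zeta(d-x)\}$, where
$$\zeta(u)=\begin{cases}-\tfrac12\lambda(t_1)(1-z_1u_+^2),&u\le1/h_1,\\[4pt]\displaystyle\inf_{t_1<s<T}\frac{(u-1/h(s))^2}{2(s-t_1)},&u>1/h_1.\end{cases}$$
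In the first case the prize can be reached with $\nu=0$. In the second, the path must first travel to the curve $\xi_s=d-1/h(s)$ at cost $\frac12\int\dot\xi^2$, and it can then continue with $\nu=0$.

The function $\zeta$ is constant on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. The same is true of $\psi_1$. Indeed, $\psi_1(d)=\zeta(0)$ for $d\le0$. For $d>0$ a minimizer $x$ lies in $[0,d]$, and for $0\le d'<d$ the choice $xd'/d$ gives a strictly smaller value at $d'$.

**Step 4: degrees.** Write $A_1=A(t_1)$. On $S'$, the function $A$ takes values in a compact subset of $(0,A_1)$. So $\chi$ is a decreasing bijection of $\mathbb R$, and $e\mapsto\chi(e)+A_1e$ is an increasing one. Choose $e_*$ and $v_1$ such that
$$v_1=\chi(e_*)=\psi_1(d_*)-A_1e_* .$$

The map $(d,e)\mapsto(d,G_1(d,e))$ is a homeomorphism of $\mathbb R^2$. The curve $\{G_1=v_1\}$ is the graph of
$$e(d)=e_*-\frac{(\psi_1(d_*)-\psi_1(d))_+}{A_1}.$$
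Along this curve, $G_0=\mathcal N(d)-A_1e_*$, where
$$\mathcal N(d)=\psi_0(d)+\big(\psi_1(d_*)-\psi_1(d)\big)_+ .$$

By Step 2, $\mathcal N(d_*)<0\le \mathcal N(\pm M)$ for $M$ large. Choose $u\in(\mathcal N(d_*),0)$, and then $d'\in(-M,d_*)$ with $\mathcal N(d')<u$. At the value $u$, the function $\mathcal N$ has degree $-1$ on $(-M,d')$ and degree $1$ on $(d_*,M)$.

In the coordinates $(d,G_1)$, take the products of these two intervals with a short interval around $v_1$. On the resulting sets, $G$ has degrees $1$ and $-1$, in some order, at $(u-A_1e_*,v_1)$. By Step 3, $e(d)\le e(d')<e_*$ on the first interval, and $e(d)=e_*$ on the second. If the interval around $v_1$ is short enough, the ranges of $e$ are strictly separated. The criterion for folding applies. ∎

### Proof of Proposition 3.7

By Proposition 3.6, we may assume that $S(\mathsf y(t))=\{t\}$. Let $\ell=\omega(t)+\Delta(t)$, and use tildes for the objects of the profile $\lambda^{t,\ell}$. Let $b,v,O_1,O_2$ be as in Definition 3.2 for that profile. Apply Lemma 3.5 with $t_1=t$ and the levels $b$. Since $S'$ is empty, $G_i=\psi_i(d)-A(t)e$ for all $i\le n$.

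The restarted profile is constant on $[t-1/\ell,t]$. On that interval, the least kinetic cost of going from $0$ to $x$ is $\ell x^2/2=\Omega(x)$. Therefore
$$\tilde I_i(d)=\psi_i(d)+\lambda(t)\,\tilde U_d(t-1/\ell,0).$$
On $\tilde\Theta_n^+$ we have $\tilde I_n=0$, and so
$$G_i-G_n=\tilde I_i(d)\quad(i<n),\qquad G_n=\lambda(t)\Big(\tfrac12\tilde z(t-1/\ell)\,d_n^2-b_n\Big)-A(t)e .$$

Use $(d,G_n)$ as coordinates, and consider the sets $\{d\in O_j,\ |G_n|<\delta\}$ for $j=1,2$. On these sets, the degrees of $G$ at $(v,0)$ are those of $\tilde I$ on $O_j$ at $v$, up to a common sign.

On $\{G_n=0\}$, the variable $e$ is a strictly increasing function of $d_n>0$. The ranges of $d_n$ on $O_1$ and $O_2$ are strictly separated. For small $\delta$, the same is therefore true of the ranges of $e$. The criterion for folding applies. ∎
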